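# How Far Can XNAS Be Tuned? Tight Regret Bounds for Trees of Exponentiated-Gradient Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

XNAS places an exponentiated-gradient (EG) forecaster on every edge of a network, and guarantees each one a regret of $O(\sqrt{T\ln N})$ against its own $N$ experts. We study the regret against the best *architecture*, for forecasters nested in a tree of depth $D\ge2$. XNAS then has linear worst-case regret for all learning rates. Suppose that every forecaster may also use its own deterministic, data-independent schedules of learning rate, weight decay and temperature. For fixed $N,D$ and large $T$, we prove that the best achievable worst-case regret is
$$\Theta\big(T\ln N/\ln^{(D-1)}T\big),$$
where the logarithm is iterated $D-1$ times and the constants are absolute. In contrast, gradient descent with softmax and weight decay has polynomially decaying average regret when $N=2$. For fixed rewards in continuous time, we find the exact worst-case regret of EG as a function of the per-level learning rates.

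## 1 Introduction

Nayman et al. [1] cast differentiable architecture search [2] as prediction with expert advice. Their optimizer, XNAS, updates the operation weights on each edge by EG [3], using back-propagated rewards, and wipes out operations that can no longer take the lead. They prove an optimal regret bound for a single forecaster. They also argue that EG lets late-blooming operations recover where gradient descent (GD) with softmax does not, that weight decay should be dropped, and that forecasters should have different learning rates.

A search, however, is meant to compete with the best architecture. As Li et al. [4] observe, the bound for one forecaster does not provide this. We ask how much of the guarantee can be carried over to the network, allowing the optimizer to be retuned.

We answer this question for trees of forecasters (Section 2). Trees are an easy case, since EG run directly on the leaves has regret $O(\sqrt{TD\ln N})$. Any larger regret is therefore due to the optimizer. Our main result is the second row of the table, where $N,D\ge2$ are fixed and $T$ is large.

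| Optimizer at each forecaster, optimally tuned | Worst-case architecture regret |
|---|---|
| XNAS | $\Theta(T)$ |
| EG with preset schedules, including weight decay | $\Theta(T\ln N/\ln^{(D-1)}T)$ |
| GD with softmax and weight decay, $N=2$ | $O(T^{1-1/(5\cdot4^D)})$ |
| EG with a weight floor in place of the wipeout | $O(T^{1-2/(D^2+D+2)}\ln T)$ |

The cause is that EG gives exponentially small weights to weak experts, and these weights multiply the gradients of the forecasters below them. Each level must therefore be exponentially more sensitive than the level above it.

When the rewards are fixed and time is continuous, geometric growth of the learning rates is enough, and we determine the exact ratio that is needed. Section 3 states all the results. The proofs are in the supplementary material.

## 2 Approach

### 2.1 Nested Architecture Space

**Trees of Forecasters.** Consider a rooted tree whose internal nodes are forecasters. Each has exactly $N\ge2$ experts, and an expert is a leaf or another forecaster. The root is at level 1. The *depth* $D$ is the largest number of forecasters on a path from the root to a leaf. Keeping one expert per forecaster selects one leaf, so the leaves are the architectures.

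In round $t$, leaf $a$ predicts $f_{t,a}$. Forecaster $v$ mixes its experts' predictions using a probability vector $u_{v,t}$ computed from earlier rounds. The root's prediction $p_t$ incurs a convex differentiable loss $\ell_t$. The *architecture regret* is
$$\sum_{t=1}^T\ell_t(p_t)-\min_a\sum_{t=1}^T\ell_t(f_{t,a}).$$

**Back-Propagated Rewards.** We assume that the leaf rewards $r_{t,a}=-\nabla\ell_t(p_t)\cdot f_{t,a}$ lie in $[-\mathcal L,\mathcal L]$. The *value* of a leaf is its reward. The value of a forecaster is the weighted mean of its experts' values. The *reach* $\rho_{v,t}$ is the product of the weights on the path from the root to $v$. By the chain rule, the reward that XNAS assigns to expert $i$ of $v$ is
$$R_{v,t,i}=\rho_{v,t}\cdot(\text{value of expert } i \text{ in round } t).\tag{1}$$

By convexity, the architecture regret is at most
$$\max_a\sum_t\big(r_{t,a}-\text{value of the root in round } t\big),\tag{2}$$
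with equality for scalar predictions and the loss $\ell_t(p)=\mathcal L-p$. Hence the worst-case architecture regret of an optimizer, denoted $W_T$, is the supremum of (2) over reward sequences.

**A Chain of Edges.** Such trees arise with one forecaster per edge, as in [1]. Take a path of $D$ edges, numbered from the output, whose feature map has one working channel and several input channels. On edge $k$, expert 1 is the identity. Expert $i\ge2$ is a fixed $1\times1$ convolution that copies input channel $(k,i)$ into the working channel and leaves the rest unchanged. The loss is $\mathcal L$ minus the final working channel.

This network is a tree of depth $D$. Its rewards equal (1) up to a term common to all experts of an edge, which does not affect the weights. So our lower bounds already hold for a chain of linear operations.

### 2.2 XNAS and Its Tuned Variants

We omit the forecaster's index, and write $u_t=\mathrm{softmax}(\alpha_t)$ with $\alpha_1=0$. XNAS sets $\alpha_{t+1}=\alpha_t+\eta R_t$. It then removes every expert whose logit trails the leader's by more than $2\eta\mathcal L(T-t)$.

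**Tuned EG.** An optimizer is *tuned EG* if each forecaster uses one of two updates, with its own parameters:
$$\alpha_{t+1}=\mu_t\alpha_t+\eta_tR_t,\qquad \mu_t,\eta_t\ge0;\tag{3}$$
$$\alpha_{t+1}=\mu\alpha_t+\eta\sum_{s\le t}\omega^{t-s}R_s,\qquad \eta\ge0,\quad\mu,\omega\in[0,1].\tag{4}$$
Update (3) covers arbitrary schedules of learning rate, weight decay ($\mu_t=1-\lambda_t$), temperature and restarts. Update (4) covers constant momentum.

**Linear Rules.** More generally, a *linear rule* has $\alpha_t=\sum_{s<t}K(t,s)R_s$, with a real kernel $K$ for each forecaster.

In both classes the parameters are deterministic and fixed in advance. They may depend on $T$, $\mathcal L$ and the tree.

## 3 Analysis and Discussion

### 3.1 Theoretical Analysis

**XNAS Has Linear Regret.** Call a forecaster *cumulative* if it gives weight at most $1/2$ to any expert whose cumulative reward has been minimal at all times so far. XNAS is cumulative for every learning rate, with or without wipeout. So is exponential weighting of cumulative rewards at a data-dependent temperature.

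**Theorem 1.** *On any tree of depth $D\ge2$, every deterministic optimizer with cumulative forecasters has $W_T\ge\mathcal L(T-5)/84$.*

**The Limit of Tuning.** Weight decay lets a forecaster forget, and so escapes Theorem 1. Our main theorem shows how much this achieves. We write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates.

**Theorem 2 (Optimal regret of tuned EG).** *Let $N,D\ge2$ and $T\ge T_0(N,D)$. On every tree with these parameters,*
$$\frac1{2000}\cdot\frac{\mathcal LT\ln N}{\ln^{(D-1)}T}\ \le\ \inf_{\text{tuned EG}}W_T\ \le\ 11\cdot\frac{\mathcal LT\ln N}{\ln^{(D-1)}T}.$$
*The upper bound is attained with one constant learning rate and one constant weight decay per level. If $D\ge3$, every linear rule satisfies the lower bound with $\ln^{(D-2)}T$ in place of $\ln^{(D-1)}T$.*

Thus the number of rounds that tuned EG needs to guarantee a small average regret $\epsilon\mathcal L$ is $\exp^{(D-1)}(\Theta(\ln N/\epsilon))$.

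**Remark 1.** The wipeout does not change this order. With a constant learning rate and weight decay $\lambda\in[0,1]$, logits differ by at most $2\eta\mathcal Lt$ after $t$ updates. No expert is therefore removed in the first $\lfloor T/2\rfloor$ rounds. The lower bound applies to these rounds, followed by zero rewards.

**Polynomial Rates.** Two nonlinear updates do far better with the same feedback. The first is GD with softmax and weight decay,
$$\alpha_{t+1,i}=(1-\lambda)\alpha_{t,i}+\tfrac\eta2\,u_{t,i}\big(R_{t,i}-\langle u_t,R_t\rangle\big).\tag{5}$$
The second raises weak experts to a threshold instead of removing them. For $x\ge1$, it is
$$\alpha_{t+1}=F(\alpha_t+\eta R_t),\qquad F(\alpha)_i=\max\{\alpha_i,\ \max_j\alpha_j-\ln x\}.\tag{6}$$

**Theorem 3.** *On any tree of depth $D$, there are constant per-level parameters such that:*

*(a) for $N=2$, update (5) has $W_T=O_D\big(\mathcal LT^{1-1/(5\cdot4^D)}\big)$;*

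*(b) for every $N$, update (6) has $W_T=O_{N,D}\big(\mathcal LT^{1-2/(D^2+D+2)}\ln T\big)$.*

**Multiple Learning Rates.** Now let the leaf rewards be constant in time. Consider the continuous-time version of XNAS without wipeout: a forecaster at level $k$ follows $\dot\alpha=\eta_kR$ from $\alpha(0)=0$, where $\eta_k>0$. Its *total regret* is the integral over $[0,\infty)$ of the best leaf reward minus the root's value. Define
$$A_{D+1}=0,\qquad A_k=-\frac1{\eta_k}\ln\Big(e^{-\eta_kA_{k+1}}-1+\frac1N\Big),\tag{7}$$
with $A_k=\infty$ if the argument of the logarithm is not positive.

**Theorem 4 (Exact regret for fixed rewards).** *On any tree of depth $D$, the supremum of the total regret of this flow over fixed leaf rewards equals $A_1$.*

*For rates $\eta_k=\eta\Lambda^k$ with $\Lambda\ge1$, it is finite at every depth if and only if $\Lambda\ge\Lambda_N$, where $\Lambda_N>1$ solves*
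$$(1-1/\Lambda)\,\Lambda^{-1/(\Lambda-1)}=1-1/N.$$

Numerically, $\Lambda_2\approx4.40$ and $\Lambda_7\approx29.3$, and $\Lambda_N\sim N\ln N$ for large $N$. With equal rates, $A_1$ is finite only if $D(1-1/N)<1$, which fails for every $D\ge2$.

### 3.2 Key Properties and Discussion

#### 3.2.1 Late Bloomers and the Wipeout

The objection in [1] to GD with softmax is that it multiplies an expert's update by that expert's own weight. EG removes this factor, but by (1) the ancestors' weights remain. The sequence behind Theorem 1 is a late bloomer whose early penalties arrive at a large reach, and whose later rewards arrive at a small one.

Similarly, the safe-wipeout lemma of [1] protects the expert with the largest back-propagated reward. This expert need not lead to the best architecture. Section 7 gives fixed rewards for which XNAS, at its recommended learning rate, wipes out the best architecture.

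#### 3.2.2 The Role of Weight Decay

With constant hyper-parameters and no momentum, weight decay is necessary for EG to have sublinear architecture regret. Combined with it, the attenuation in GD with softmax becomes useful. In units where $2\mathcal L=1$, put $B=\eta/\lambda$. EG lets a weight fall to about $e^{-B}$, whereas (5) with two experts keeps it above $1/(3B)$. Compounded over the levels, this is the difference between a tower and a polynomial.

#### 3.2.3 Scope

These are worst-case results. They do not dispute the single-forecaster theorem or the experiments of [1]. Our upper bounds concern trees only. Theorem 2 does not cover randomized schedules or data-dependent normalization such as Adam's. For general linear rules, a gap of one logarithm remains.

## 4 Related Work

Regret bounds for individual edges also appear in MANAS [5]. The distinction from architecture regret is made qualitatively in [4, Appendix C.4].

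Local learners do compose when they receive values without the reach factor. This is the principle of counterfactual regret minimization [6], whose decomposition along a path we use. Hou [7] proves an $O(D\sqrt{T\ln N})$ bound for EG on trees with such feedback. For bandit feedback, he identifies the need for parents to educate their children. He also proves a lower bound of order $T^{1-1/D}$ on a chain, for a restricted class of policies.

The closest positive result is by Liu, Farina and Ozdaglar [8], who learn in extensive-form games from reach-weighted values. They bound the probabilities away from zero and increase the learning rates with depth. Lemma 3 below uses their idea of slowly moving ancestors. Keeping weights away from zero to allow recovery goes back at least to [9].

Among negative results, replicator dynamics need not select the backward-induction solution [10]. Follow-the-regularized-leader can take exponential time in potential games [11]. A tower in the depth is known for the tree search algorithm UCT [12]. These works concern other dynamics or performance measures. We know of no earlier determination of the optimal regret over schedules, or of formula (7). Lemma 2 starts from Cover's device of playing against the current prediction [13].

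## 5 Conclusion

On trees, the $\sqrt T$ guarantee of a single XNAS forecaster does not extend to the architecture. The best preset schedules improve on linear regret by an iterated logarithm, with one more iteration for every level. Polynomial rates are possible with the same gradients, using updates that keep the weights from becoming exponentially small.

---

# Supplementary Material

## 6 Proofs

We rescale so that $2\mathcal L=1$. Along a path from the root to a leaf, we number the forecasters by level. Let $V_{k,t}$ and $\rho_{k,t}$ be the value and reach of the $k$th node, including the final leaf. Let $q_{k,t}$ be the weight that forecaster $k$ gives to the next node, so that $\rho_{k+1,t}=\rho_{k,t}q_{k,t}$.

### 6.1 The Adversary's Controls

For the lower bounds, fix a path with $D$ forecasters and call its end the *deep leaf*. Label the next node on the path as expert 1. Give all leaves at or below experts $2,\dots,N$ of forecaster $k$ a common reward $c_{k,t}$, and define the *controls*
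$$d_{k,t}=V_{k+1,t}-c_{k,t}.$$

Any controls with $\sum_k|d_{k,t}|\le1$ can be realized. Give the deep leaf reward 0, and set $c_{k,t}=V_{k+1,t}-d_{k,t}$ for $k=D,\dots,1$. Each $V_{k+1,t}$ is an average of rewards already assigned, so step $k$ enlarges their range by at most $|d_{k,t}|$. A common shift then places them in $[-1/2,1/2]$. Since the optimizer is deterministic, the whole sequence can be computed in advance. Controls that we do not mention are zero.

We have $V_{k+1}-V_k=(1-q_k)d_k$ and $c_k-V_k=-q_kd_k$. The regrets against the deep leaf and against a leaf with rewards $c_k$ are therefore
$$\sum_t\sum_k(1-q_{k,t})d_{k,t},\tag{8}$$
$$\sum_t\Big(\sum_{j<k}(1-q_{j,t})d_{j,t}-q_{k,t}d_{k,t}\Big).\tag{9}$$
Under a linear rule, experts $2,\dots,N$ have equal logits, so
$$q_{k,t}=\phi(z_{k,t}),\qquad\phi(z)=\frac{e^z}{e^z+N-1},\qquad z_{k,t}=\sum_{s<t}K_k(t,s)\rho_{k,s}d_{k,s}.\tag{10}$$

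### 6.2 Proof of Theorem 1

Let $W=W_T$ and $n=\lceil32W\rceil$. We must show that $W\ge(T-5)/168$. This is immediate if $n\ge T$. Otherwise, use
$$(d_{1,t},d_{2,t})=\begin{cases}(1/16,\,-1/2),&t\le n,\\(-1/8,\,1/2),&t>n.\end{cases}$$
Let $Q$ and $Q'$ be the sums of $q_{1,t}$ over the first and second phases.

Consider the first phase followed by zero rewards. Then (9) with $k=2$ gives $(n-Q)/16\le W$, so $Q\ge16W$. On the full sequence, (9) with $k=1$ gives $Q'/8-Q/16\le W$. Hence $Q'\le8W+Q/2\le Q$.

At forecaster 2, the cumulative advantage of expert 1 falls to $-Q/2$ and then rises to $(Q'-Q)/2\le0$. It is never positive, so $q_{2,t}\le1/2$ throughout. By (8),
$$W\ge-\frac n2+(T-n)\Big(\frac14-\frac18\Big)\ge\frac{T-5}8-20W.\qquad\blacksquare$$

### 6.3 Proof of the Lower Bounds in Theorem 2

We show that small regret forces the deepest kernel to be enormous, and that an enormous kernel can be exploited. Write $(Kh)_t=\sum_{s<t}K(t,s)h_s$ and $\beta_k=2^{-k}/48$.

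**Lemma 1.** *Suppose that a linear rule has $W_T\le\epsilon T$, where $0<\epsilon\le\beta_D$. Define*
$$M_1=\frac{\ln N}{12\epsilon},\qquad M_{k+1}=\exp\big(\beta_kN^{1-k}M_k\big).$$
*Then $\sum_s|K_D(t,s)|\ge M_D$ for at least $T/2$ rounds $t$.*

*Proof.* We construct vectors $h_k\in[0,1]^T$ and sets of rounds $G_1\supseteq\dots\supseteq G_D$ such that $(K_kh_k)_t\ge M_k$ on $G_k$.

Let $h_1\equiv1$ and $G_1=\{t:(K_1h_1)_t\ge M_1\}$. Use the control $d_1\equiv12\epsilon$. Outside $G_1$ we have $z_{1,t}<\ln N$, so $1-q_{1,t}\ge1/3$. All terms of (8) are nonnegative, so $4\epsilon(T-|G_1|)\le\epsilon T$. Thus $|G_1|\ge3T/4$.

Given $h_k$ and $G_k$, consider a new run with
$$d_{k,t}=-\beta_kh_{k,t},\qquad d_{k+1,t}=\tfrac12\mathbf 1\{t\in G_k\}.$$
The forecasters above level $k$ stay uniform, so $\rho_{k,t}=N^{1-k}$. By (10) and $\phi(z)\le e^z$,
$$\rho_{k+1,t}\le q_{k,t}\le\exp(-\beta_kN^{1-k}M_k)=1/M_{k+1}\qquad(t\in G_k).$$
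Hence $h_{k+1,t}:=M_{k+1}\rho_{k+1,t}\mathbf 1\{t\in G_k\}$ lies in $[0,1]$, and
$$z_{k+1,t}=\frac{(K_{k+1}h_{k+1})_t}{2M_{k+1}}.$$
The set $G_{k+1}=\{t\in G_k:z_{k+1,t}\ge1/2\}$ therefore has the required property.

On $G_k\setminus G_{k+1}$ we have $1-q_{k+1,t}\ge1/3$. So (8) gives
$$\tfrac16|G_k\setminus G_{k+1}|-\beta_kT\le\epsilon T.$$
It follows that $|G_k\setminus G_{k+1}|\le12\beta_kT=2^{-k}T/4$. Summing over $k$ gives $|G_D|\ge T/2$. $\blacksquare$

Let $\kappa=\min\{\phi(1)-1/N,\ 1/N-\phi(-1)\}\in(0,1)$ and $K=N^{1-D}K_D$.

**Lemma 2.** *Suppose that $\sum_s|K(t,s)|\ge M$ on a set $G$ of at least $T/2$ rounds. Then $W_T\ge\kappa T/16$ if either*

*(a) $M>4T^22^T$, or*

*(b) $M\ge256T^2/\kappa$ and forecaster $D$ uses (3) or (4).*

*Proof.* Note that $1\notin G$, so $T\ge2$. We use only the control $d=d_D$, which gives $z=Kd$. The mean of the regrets against the $N$ leaves of forecaster $D$ is
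$$\sum_t\big(1/N-\phi(z_t)\big)d_t.\tag{11}$$
Set $\mathrm{sgn}(0)=1$. Call round $t$ an *attack* if $d_t=-\mathrm{sgn}(z_t)U_t$ with $U_t\in[1/2,1]$. An attack contributes a nonnegative amount to (11), and at least $\kappa/2$ if $|z_t|\ge1$. Any round contributes at least $-|d_t|$.

**Arbitrary kernels.** Draw the $U_s$ independently and uniformly from $[1/2,1]$. Fix $t\in G$ and $\sigma\in\{\pm1\}^T$. Some coefficient satisfies $|K(t,s)|\ge M/T$, so conditioning on the other variables gives
$$\Pr\Big(\Big|\sum_sK(t,s)\sigma_sU_s\Big|<1\Big)\le4T/M.$$
Under (a), a union bound yields one vector $U$ that avoids all of these at most $T2^T$ events. Attack in every round with these magnitudes. Whatever signs result, $|z_t|\ge1$ on $G$. So (11) is at least $\kappa T/4$.

**Update (4).** Here $K(t+1,t)=\eta':=N^{1-D}\eta$ and $0\le K(t,s)\le\eta'T$. Thus $\eta'\ge M/T^2\ge4$. Attack in every round. The choices $U_t=1/2$ and $U_t=1$ give values of $z_{t+1}$ at least 2 apart, so one of them has $|z_{t+1}|\ge1$. Choosing it each time makes (11) at least $\kappa(T-1)/2$.

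**Update (3).** The kernel is nonnegative. Put $m_t=\sum_sK(t,s)$ and $\eta_t'=N^{1-D}\eta_t$. Then $m_1=0$, $m_{t+1}=\mu_tm_t+\eta'_t$, and $m_t\ge M$ on $G$. Let $\gamma_t=\eta'_t/m_{t+1}\in[0,1]$, with $\gamma_t=1$ if $m_{t+1}=0$. In particular, $\gamma_1=1$. By induction,
$$z_t=m_tx_t,\qquad\text{where}\quad x_1=0,\quad x_{t+1}=(1-\gamma_t)x_t+\gamma_td_t.$$
Let $b=\kappa/16$ and $\theta=b/(16T)$, so that $M\theta\ge1$. Split $G$ into $G^-=\{t\in G:\gamma_t\le4\theta\}$ and $G^+=G\setminus G^-$. One of these sets has at least $T/4$ rounds.

If it is $G^-$, play $d_t=-1$ on $G^-$ and $d_t=b$ elsewhere. Then $x_2=b$, and for $t\ge2$,
$$0\le b-x_t\le2\sum_{s\in G^-}\gamma_s\le b/2.$$
So every round of $G^-$ is an attack with $z_t\ge Mb/2\ge1$.

If it is $G^+$, we maintain $|x_t|\ge\theta$ for $t\ge2$. Outside $G^+$, play $d_t=b\,\mathrm{sgn}(x_t)$. This gives $x_2=b$ and $|x_{t+1}|\ge\min\{|x_t|,b\}$. On $G^+$, attack with $U_t\in\{1/2,1\}$. The two candidates for $x_{t+1}$ differ by $\gamma_t/2>2\theta$, so we can choose one with $|x_{t+1}|\ge\theta$. Every round of $G^+$ is then an attack with $|z_t|\ge1$.

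In both cases, (11) is at least $\kappa T/8-bT=\kappa T/16$. $\blacksquare$

**Combining the lemmas.** Suppose that $W_T\le\epsilon T$, where $\epsilon$ is sufficiently small in terms of $N$ and $D$. In particular, $\epsilon<\min\{\beta_D,\kappa/16\}$. Put
$$y=\tfrac13\ln M_2=\frac{\ln N}{3456\,\epsilon},\qquad E_k=\exp^{(k-1)}(y).$$
We claim that $M_k\ge E_k^3$ for $2\le k\le D$. For $k=2$ this is an equality. Since $y$ is large, the induction step is
$$M_{k+1}\ge\exp(\beta_kN^{1-k}E_k^3)\ge\exp(3E_k)=E_{k+1}^3.$$

By Lemma 1, the hypothesis of Lemma 2 holds with $M=N^{1-D}M_D$. Its conclusion is false, so both (a) and (b) must fail.

For tuned EG this gives $E_D^3\le256N^{D-1}T^2/\kappa$. As $E_D$ is large, $T>E_D=\exp^{(D-1)}(y)$. For large $T$ we may take $\epsilon=\ln N/(3456\ln^{(D-1)}T)$. Then $E_D=T$, a contradiction.

For a general linear rule we get $E_D^3\le4N^{D-1}T^22^T$. Hence $e^T>E_D$, that is, $T>\exp^{(D-2)}(y)$. Taking $\epsilon=\ln N/(3456\ln^{(D-2)}T)$ is again contradictory.

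Restoring the factor $2\mathcal L$ proves both lower bounds, since $2/3456>1/2000$. $\blacksquare$

### 6.4 Proof of the Upper Bound in Theorem 2

Now let the rewards be arbitrary, and take the path to any comparator leaf. The regret against it is $\sum_k\sum_tg_{k,t}$, where $g_{k,t}=V_{k+1,t}-V_{k,t}$. From here on, $\eta_k$ denotes the constant learning rate at level $k$. We set $\eta_0=1/T$.

**Lemma 3.** *Suppose that $\eta_0\le\eta_1\le\dots\le\eta_D$. Suppose also that, for all $k$ and $t$,*
$$\rho_{k,t}\ge1/P_k,\qquad|\ln q_{k,t+1}-\ln q_{k,t}|\le2\eta_k,\qquad g_{k,t}\le\frac{\Phi_{k,t}-\Phi_{k,t+1}}{\eta_k\rho_{k,t}}+b_k,$$
*where $\Phi_{k,t}\in[0,C_k]$. Then*
$$\frac1T\sum_tg_{k,t}\le b_k+2DP_kC_k\frac{\eta_{k-1}}{\eta_k}.$$

*Proof.* In one round, $\ln\rho_{k,t}$ changes by at most $2(k-1)\eta_{k-1}$. Hence $1/\rho_{k,t}$ changes by at most $2(k-1)\eta_{k-1}P_k$. Summation by parts gives
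$$\sum_t\frac{\Phi_{k,t}-\Phi_{k,t+1}}{\rho_{k,t}}\le C_kP_k\big(1+2(k-1)\eta_{k-1}T\big)\le2DC_kP_k\eta_{k-1}T.\qquad\blacksquare$$

**One step.** Let $\mathrm{osc}$ denote the largest coordinate minus the smallest, and let $*$ be the expert on the path. Put $\Phi(\alpha)=\ln\sum_ie^{\alpha_i}-\alpha_*=-\ln q$. Then $|\Phi(\alpha+\Delta)-\Phi(\alpha)|\le\mathrm{osc}(\Delta)$. Hoeffding's lemma, $\ln\mathbb Ee^X\le\mathbb EX+w^2/8$ for $X$ in an interval of length $w$, also gives
$$\Phi(\alpha+\Delta)\le\Phi(\alpha)+\langle u,\Delta\rangle-\Delta_*+\mathrm{osc}(\Delta)^2/8.\tag{12}$$

At level $k$, use the weight decay $\lambda_k=\eta_k/B_k\le1$. Since $\mathrm{osc}(R)\le1$, induction gives $\mathrm{osc}(\alpha)\le B_k$. So $q_k\ge e^{-B_k}/N$, and the step $\Delta=\eta_kR-\lambda_k\alpha$ has $\mathrm{osc}(\Delta)\le2\eta_k$. Moreover,
$$R_*-\langle u,R\rangle=\rho g,\qquad\alpha_*-\langle u,\alpha\rangle=\ln q-\sum_iu_i\ln u_i\le\ln N.$$
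By (12), Lemma 3 applies with
$$P_1=1,\quad P_{k+1}=Ne^{B_k}P_k,\quad C_k=B_k+\ln N,\quad b_k=P_k\Big(\frac{\ln N}{B_k}+\frac{\eta_k}2\Big).$$

**Parameters.** Let $B=\frac15\ln^{(D-1)}T$, and choose
$$B_1=B,\quad\eta_1=B^3/T,\qquad B_k=B^2P_k,\quad\eta_k=B_k^2\eta_{k-1}\quad(k\ge2).$$
Then $B_2=B^2Ne^B$, and $B_{k+1}=B_kNe^{B_k}$ for $k\ge2$. For large $B$ we therefore have $B_2^4\le e^{5B}$ and $B_{k+1}^4\le\exp(B_k^4)$. It follows that $B_D^4\le\exp^{(D-1)}(5B)=T$.

Also, $B^3\prod_{2\le k<D}B_k^2\le B_D$ for large $B$, because $B_D\ge e^{B_{D-1}}$. Hence $B_D\eta_D\le B_D^4/T\le1$. This ensures that $\lambda_k\le1$ and $P_k\eta_k\le B^{-2}$ for all $k$.

Lemma 3 now bounds the average contribution of level 1 by $\ln N/B+O_{N,D}(B^{-2})$, and that of each other level by $O_{N,D}(B^{-2})$. In the original units,
$$W_T\le(10+o(1))\frac{\mathcal LT\ln N}{\ln^{(D-1)}T}.\qquad\blacksquare$$

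### 6.5 Proof of Theorem 3

We may assume that $T$ is large.

**(a)** Consider one level with $\eta\le1$ and $B=\eta/\lambda\ge e$. Let $z$ be the logit of the expert on the path minus the other logit. Update (5) reads
$$z'=(1-\lambda)z+\eta\rho qg,\qquad|qg|\le q(1-q)\le\min\{1/4,e^{-|z|}\}.$$
If $|z|\ge\ln B$, then $|z'|\le(1-\lambda)|z|+\lambda\le|z|$. Otherwise $|z'|\le\ln B+1/4$. So $|z|\le\ln(2B)$ at all times. Consequently $q\ge1/(3B)$ and $|z'-z|\le\lambda\ln(2B)+\eta/4\le\eta$.

On this interval, the potential $\Phi(z)=e^{-z}-z+\ln(2B)$ lies in $[0,4B]$, with $\Phi'=-1/q$ and $\Phi''\le2B$. Also $z/q\le2\ln(2B)\le3\sqrt B$. Taylor's theorem gives
$$\Phi(z')\le\Phi(z)-\eta\rho g+3\eta/\sqrt B+B\eta^2.$$
So Lemma 3 applies with
$$C_k=4B_k,\qquad P_k=\prod_{j<k}3B_j,\qquad b_k=P_k\big(3/\sqrt{B_k}+B_k\eta_k\big).$$

Choose $x=T^{1/(5\cdot4^D)}$, $B_k=x^{4^k}$ and $\eta_k=B_k^2\eta_{k-1}$. Then $P_k\le3^DB_k^{1/3}/x$ and $\eta_k\le B_D^{8/3}/T\le B_D^{-2}$. Both terms in Lemma 3 are therefore $O_D(1/x)$.

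**(b)** Adding $\rho/2$ to all of a forecaster's rewards does not change its weights, so assume that $R_i\in[0,\rho]$. Put $\tilde\alpha=\alpha+\eta R$ and $\alpha'=F(\tilde\alpha)$. The map $F$ is monotone, commutes with common shifts, and fixes the current $\alpha$. Hence, coordinatewise,
$$\alpha\le\tilde\alpha\le\alpha'\le\alpha+\eta\rho.$$
In particular, $\ln q$ changes by at most $\eta$.

A coordinate raised by $F$ satisfies
$$e^{\alpha_i'}-e^{\tilde\alpha_i}\le\eta\rho\,e^{\alpha_i'}=\frac{\eta\rho}x\max_je^{\tilde\alpha_j}.$$
So $F$ increases $\Phi=-\ln q$ by at most $N\eta\rho/x$. Together with (12) and $q\ge1/(Nx)$, this lets us apply Lemma 3 with
$$b_k=N/x+\eta_k/8,\qquad C_k=\ln(Nx),\qquad P_k=(Nx)^{k-1}.$$
Choose $x=T^{2/(D^2+D+2)}$ and $\eta_k=x^k\eta_{k-1}$, so that $\eta_D=1/x$. The average regret is $O_{N,D}(\ln(Nx)/x)$. $\blacksquare$

### 6.6 Proof of Theorem 4

**An identity.** Take the path to a best leaf, with reward $r^*$ and $m\le D$ forecasters. Define
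$$S_k=\rho_k(r^*-V_k),\qquad I_k(t)=\int_0^tS_k,\qquad J_k=I_k-I_{k+1}.$$
The total regret is $I_1(\infty)$, and $S_{m+1}=0$. No expert has a value above $r^*$, so $S_k\ge S_{k+1}\ge0$. Thus $I_k$ and $J_k$ are nondecreasing.

The flow gives
$$\dot q_k=\eta_k\rho_kq_k(V_{k+1}-V_k)=\eta_k(q_kS_k-S_{k+1}).\tag{13}$$
Hence the derivative of $(1-q_k)e^{-\eta_kI_k}$ is $-\eta_ke^{-\eta_kI_k}\dot J_k$. Integrating,
$$1-\frac1N=(1-q_k(t))e^{-\eta_kI_k(t)}+\int_0^te^{-\eta_kI_{k+1}}\,\eta_ke^{-\eta_kJ_k}\dot J_k\,ds.\tag{14}$$

**Upper bound.** Drop the first term on the right of (14), and use $I_{k+1}(s)\le I_{k+1}(t)$. This gives
$$1-1/N\ge e^{-\eta_kI_{k+1}(t)}-e^{-\eta_kI_k(t)}.$$
The recursion (7) is monotone, and $I_{m+1}=0\le A_{m+1}$. Downward induction gives $I_1(t)\le A_1$ for all $t$.

**Lower bound.** Use the path of Section 6.1, with $r^*=1/2$ at the deep leaf and $c_k=r^*-\delta_k$. Here $\delta_k=\varepsilon^{D+1-k}$ and $0<\varepsilon<1$. Then $\dot J_k=\rho_k(1-q_k)\delta_k$. Suppose that the total regret is at most $A<\infty$ for all $\varepsilon$. We show that $A\ge A_1$.

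Since $S_1\ge\delta_1(1-\prod_kq_k)$ is integrable, $\limsup_{t\to\infty}q_k(t)=1$. By (13), $\frac d{dt}\ln q_k\le\eta_kS_1$. Integrating forward from any time $t$ gives $q_k(t)\ge e^{-\eta_kA}$. All reaches on the path are therefore at least some $\rho_{\min}>0$ that is independent of $\varepsilon$.

Put $\tau_k=1/(\delta_k\sqrt\varepsilon)$ for $k\le D$, and $\tau_{D+1}=0$. Let $X_k=I_k(\tau_k)\in[0,A]$. Then $J_k(\tau_{k+1})\le\delta_k\tau_{k+1}\le\sqrt\varepsilon$. Since $J_k(\tau_k)\le A$, there is a time $t\le\tau_k$ with $1-q_k(t)\le A\sqrt\varepsilon/\rho_{\min}$.

Apply (14) at that time, extend the integral to $\tau_k$, and split it at $\tau_{k+1}$. We obtain
$$1-\frac1N\le O(\sqrt\varepsilon)+e^{-\eta_kX_{k+1}}\big(1-e^{-\eta_kJ_k(\tau_k)}\big)\le O(\sqrt\varepsilon)+e^{-\eta_kX_{k+1}}-e^{-\eta_kX_k},$$
where the last step uses $X_k\ge X_{k+1}+J_k(\tau_k)$.

Let $\varepsilon\to0$ along a sequence on which all the $X_k$ converge. The limits satisfy $X_{D+1}=0$ and
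$$0<e^{-\eta_kX_k}\le e^{-\eta_kX_{k+1}}-1+1/N.$$
Downward induction gives $A_k\le X_k\le A$.

**Geometric rates.** The numbers $y_k=e^{-\eta_kA_k}$ are obtained by iterating the increasing map $y\mapsto y^{1/\Lambda}-1+1/N$ from $y_{D+1}=1$. The iterates decrease. They stay positive forever exactly when the map has a fixed point in $(0,1)$, that is, when
$$\max_{0\le y\le1}(y^{1/\Lambda}-y)\ge1-1/N.$$
This maximum increases from 0 to 1 as $\Lambda$ ranges over $[1,\infty)$. For $\Lambda>1$ it equals $(1-1/\Lambda)\Lambda^{-1/(\Lambda-1)}$. $\blacksquare$

## 7 A Deterministic Toy Problem

Let $D=2$, $N\ge5$ and $2\mathcal L=1$. Run XNAS, including its wipeout, with a common learning rate $\eta\in[12/T,1]$. For large $T$, this range contains the rate $\sqrt{8\ln N/T}$ recommended in [1]. Give the deep leaf the fixed reward $1/2$, and set $c_2=-1/2$ and $c_1=1/4$. Then $d_2=1$ and $d_1=q_2-3/4$.

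Until a wipeout occurs, $q_2\le1/2$. Indeed, if this holds before round $t$, then $z_{1,s}\le-\eta(s-1)/4$ for $s\le t$. Therefore
$$z_{2,t}=\eta\sum_{s<t}q_{1,s}\le\frac{\eta}{(N-1)(1-e^{-\eta/4})}\le\frac{4+\eta}{N-1}\le\frac54<\ln(N-1),$$
which gives $q_{2,t}<1/2$.

Let $t_0=\lfloor4T/5\rfloor+1$. Up to round $t_0$, the wipeout margin $\eta(T-t)$ exceeds $5/4$, so forecaster 2 removes nothing. Since $\eta t_0/4>\eta(T-t_0)$, the root removes forecaster 2 by round $t_0$, and with it the best architecture. The root's value never exceeds $1/4$, so the regret is at least $T/4$.
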